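\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pa}{\mathcal{P}}

\begin{document}
\title{A Short Proof of Spanning Tree Recovery in Radial Physical Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a physical flow network, flow is conserved at the nodes and the potential drop across an edge grows with the flow through it. Deka, Backhaus and Chertkov showed that a radial network with independent injections can be recovered from its potentials alone: it is the minimum spanning tree when each candidate edge is weighted by the variance of the potential difference between its ends. We give a short, self-contained proof. Split a path at the edge next to its deeper end. The rest of the path depends on the subtree below that edge through a single number, and does so monotonically. One covariance identity and one count of edges then give the theorem. The proof needs no theory of positive dependence, no densities and no division into cases. It applies to arbitrary nondecreasing flow functions, which may differ from edge to edge.
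\end{abstract}

\section{Introduction}
Electricity, gas and water reach their users through networks in which a nodal potential, such as voltage or pressure, drives the flow. Many of these networks are run as a tree, selected from a larger graph of available lines or pipes. An observer who can measure potentials, but not flows, would like to know which tree is in use. Deka, Backhaus and Chertkov \cite[Theorem 3]{source} showed that a minimum spanning tree computation answers this question, even if the flow functions are nonlinear and unknown. This paper gives a simpler proof of their theorem.

\subsection{Prior Work}
The problem was first studied for linearized power flow. The idea of comparing the parent of a node with its other non-descendants goes back to \cite{part2}, and the spanning tree formulation to \cite{ecc}. In the linear model, the variance of a voltage difference is known to be superadditive along paths \cite[Theorem 1]{joint}. A three-phase version of the method is given in \cite{bariya}, and \cite{tutorial} surveys the area. These arguments expand the variance over individual injections, which requires linearity.

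For nonlinear flows, the only earlier proof we know is that of \cite{source}. It first shows, by differentiating a ratio of integrals of densities, that $X$ and $X+Y$ are positive quadrant dependent when $X$ and $Y$ are independent. It then quotes a correlation theorem for such pairs (see \cite{lehmann}). Next it expands each variance as a double sum over edges, and compares these sums in three configurations of a triple of nodes. The spanning tree theorem is deduced from the resulting ordering of variances.

\subsection{Contribution of This Work}
We replace this chain by one lemma, on one configuration: a node, its parent, and any node outside its subtree. This configuration suffices because every path can be shortened at its deeper end. In it, the whole remainder of the path can be treated as one monotone function of one flow, so only a single covariance has to be examined.

The tools are classical, and we prove what we use. The sign of the covariance comes from the symmetrization that proves Chebyshev's inequality for similarly ordered functions \cite{hlp}, applied with the other variables held fixed as in Harris's inequality \cite{harris}. The final count is a folklore argument that a tree is a minimum spanning tree of its own path metric. The theorem belongs to \cite{source}; our contribution is the shorter route to it.

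Section~\ref{sec:model} describes the model. Section~\ref{sec:trend} proves the lemma, and Section~\ref{sec:learn} proves the theorem. Section~\ref{sec:examples} tests the hypotheses on small examples, and Section~\ref{sec:conc} concludes.

\section{Flow Model}
\label{sec:model}
\textbf{Radial Structure}: Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be the finite graph of permissible edges, possibly complete. The operational edges form a spanning tree $\T$ of $\mathcal{G}$, rooted at a reference node. We write $\T[a,c]$ for the set of edges on the path in $\T$ between $a$ and $c$, and $\Pa_a$ for the set of edges on the path from $a$ to the reference. The depth of $a$ is $|\Pa_a|$. The set $D_a$ consists of $a$ and all its descendants.

\textbf{Flows and Potentials}: Node $a$ has injection $P_a$ and potential $\pi_a$. The reference has potential zero and balances the other injections. Direct each operational edge $e=(ab)$ from the child $a$ to the parent $b$. Its flow $f_e$ and flow function $g_e$ satisfy
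\begin{equation}
f_e=\sum_{w\in D_a}P_w,\qquad \pi_a-\pi_b=g_e(f_e).
\label{eq:model}
\end{equation}
The first equation is conservation of flow, summed over $D_a$. It says that $P_w$ contributes to $f_e$ exactly when $e\in\Pa_w$. We make the assumptions of \cite{source}.

\textbf{Assumption 1:} The variables $P_w$, for $w$ other than the reference, are independent.

\textbf{Assumption 2:} Each $g_e$ is nondecreasing.

Reversing an edge replaces $g_e(x)$ by $-g_e(-x)$, so Assumption 2 does not depend on our choice of directions. A gas pipe, with $g_e(x)=\alpha_e x|x|+\beta_e$ and $\alpha_e>0$, is a typical example.

\textbf{Weights}: For any two nodes, set
\[
\phi_{ac}=\Var(\pi_a-\pi_c).
\]
As in \cite{source}, the potentials have finite second moments, so that these weights are defined. For an edge $e=(ac)$ we also write $\phi_e$, and $\phi(\mathcal{S})$ denotes the total weight of a tree $\mathcal{S}$.

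\section{A Trend in Second Moments of Potentials}
\label{sec:trend}
\begin{lemma}
\label{lem:peel}
If $b$ is the parent of $a$ and $c\notin D_a$, then
\[
\phi_{ac}\ge\phi_{ab}+\phi_{bc}.
\]
\end{lemma}
\begin{proof}
Let $X=\sum_{w\in D_a}P_w$, and let $Z$ be the vector of non-reference injections outside $D_a$. These are independent. By Eq.~(\ref{eq:model}), $\pi_a-\pi_b=g(X)$ with $g=g_{(ab)}$, and
\begin{equation}
\pi_b-\pi_c=\sum_{e\in\Pa_b\setminus\Pa_c}g_e(f_e)-\sum_{e\in\Pa_c\setminus\Pa_b}g_e(f_e).
\label{eq:rest}
\end{equation}
The injections in $D_a$ all reach $b$ and continue together along $\Pa_b$. So each flow in the first sum is $X$ plus a sum of entries of $Z$. The edges in the second sum are not in $\Pa_b$, and they have no end in $D_a$ because $c\notin D_a$. Their flows therefore depend on $Z$ alone. Hence $\pi_b-\pi_c=h(X,Z)$, where $h$ is nondecreasing in its first argument.

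Let $X'$ be a copy of $X$ independent of $(X,Z)$. Then
\begin{multline}
2\Cov\big(g(X),h(X,Z)\big)\\
=\mathbb{E}\big[\big(g(X)-g(X')\big)\big(h(X,Z)-h(X',Z)\big)\big]\ge0.
\label{eq:cheb}
\end{multline}
For the equality, expand the product: two terms have mean $\mathbb{E}[g(X)h(X,Z)]$, and the two subtracted terms have mean $\mathbb{E}[g(X)]\,\mathbb{E}[h(X,Z)]$ by independence. The inequality holds because both factors are nonnegative when $X\ge X'$, and both are nonpositive otherwise. The left side of Eq.~(\ref{eq:cheb}) is $\phi_{ac}-\phi_{ab}-\phi_{bc}$.
\end{proof}

\section{Structure Learning from Nodal Potentials}
\label{sec:learn}
We now obtain \cite[Theorem 3]{source}.

\begin{theorem}
\label{thm:main}
Under Assumptions 1 and 2, the operational tree $\T$ is a minimum spanning tree of $\mathcal{G}$ for the weights $\phi$. It is the only one if $\phi_e>0$ for every operational edge $e$.
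\end{theorem}
\begin{proof}
For all nodes $a$ and $c$,
\begin{equation}
\phi_{ac}\ge\sum_{e\in\T[a,c]}\phi_e.
\label{eq:path}
\end{equation}
This is trivial if $a=c$. Otherwise, name the ends so that $a$ is at least as deep as $c$. Then $c\notin D_a$, so the path from $a$ to $c$ begins with the edge to the parent $b$ of $a$. Apply Lemma~\ref{lem:peel}, and then induction to the shorter path $\T[b,c]$.

Let $\mathcal{S}$ be any spanning tree of $\mathcal{G}$. Summing Eq.~(\ref{eq:path}) over its edges $(ac)$ gives
\[
\phi(\mathcal{S})\ge\sum_{e\in\T}n_e\,\phi_e,
\]
where $n_e$ counts the edges of $\mathcal{S}$ joining the two components of $\T-e$. Since $\mathcal{S}$ is connected, every $n_e\ge1$, and so $\phi(\mathcal{S})\ge\phi(\T)$. If $\mathcal{S}\ne\T$, one of the $|\mathcal{V}|-1$ paths $\T[a,c]$ has more than one edge. Then $\sum_e n_e>|\mathcal{V}|-1$, so some $n_e\ge2$. With positive weights this gives $\phi(\mathcal{S})>\phi(\T)$.
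\end{proof}

This completes the proof; nothing below is used in it. With positive weights, any minimum spanning tree algorithm, such as Kruskal's \cite{kruskal}, returns $\T$.

\textbf{Positivity of the Weights}: The condition $\phi_e>0$ says only that the drop across $e$ is not almost surely constant. It is used tacitly in \cite{source}, and Section~\ref{sec:examples} shows that uniqueness requires it. It holds whenever the flow functions are strictly increasing and the injections at the leaves are not constant. Indeed, each flow has the form $f_e=P_w+R$, with $w$ a leaf and $R$ independent of $P_w$. If $g_e(f_e)$ were constant, then $f_e$ would be too. Then $P_w$ would be independent of itself, and hence constant.

\textbf{Extension to Active and Reactive Power}: The power grid example in \cite{source} has two injections $(P_w,Q_w)$ at each node. The drop across $e$ is $2(r_ef^p_e+x_ef^q_e)$ with $r_e,x_e\ge0$, where $f^p_e$ and $f^q_e$ are the two flows. Suppose that the pairs are independent and have finite variances, and that $\Cov(P_w,Q_w)\ge0$ as in \cite{joint}. In the setting of Lemma~\ref{lem:peel}, let $X$ and $Y$ be the two total injections in $D_a$. Then $\pi_a-\pi_b=sX+tY$. By the argument following Eq.~(\ref{eq:rest}), $\pi_b-\pi_c$ is $s'X+t'Y$ plus a term independent of $(X,Y)$. All four coefficients are nonnegative, so the covariance of the two differences is
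\[
ss'\Var X+tt'\Var Y+(st'+s't)\Cov(X,Y)\ge0.
\]
Thus Lemma~\ref{lem:peel}, and with it Theorem~\ref{thm:main}, holds in this model too.

\section{Examples}
\label{sec:examples}
\textbf{An Edge of Weight Zero}: Let $\mathcal{G}$ be complete on at least three nodes, and suppose that $\phi_{ab}=0$ for an operational edge $(ab)$. One of its ends, say $b$, has another neighbor $c$ in $\T$. Since $\pi_a-\pi_b$ is constant, $\phi_{ac}=\phi_{bc}$. Replacing $(bc)$ by $(ac)$ gives a second minimum spanning tree. For such $\mathcal{G}$, the uniqueness condition in Theorem~\ref{thm:main} is therefore necessary as well as sufficient.

\textbf{Opposite Monotonicity}: If all flow functions are nonincreasing, Theorem~\ref{thm:main} applies after negating the potentials. The two directions cannot be mixed. Take a chain with reference $o$, child $b$ and grandchild $a$, and injections of unit variance. Let $g_{(bo)}(x)=x$ and $g_{(ab)}(x)=-x$. Then $\pi_b=P_a+P_b$ and $\pi_a=P_b$, so $\phi_{bo}=2$ and $\phi_{ab}=\phi_{ao}=1$. The operational tree has weight $3$, while the tree $\{(ab),(ao)\}$ has weight $2$.

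\section{Conclusions}
\label{sec:conc}
The spanning tree theorem rests on one fact: the drop across the edge at the deeper end of a path is nonnegatively correlated with the drop across the rest of the path. A candidate edge therefore weighs at least as much as the operational path it bypasses. The paths bypassed by any spanning tree cover the operational tree, so no spanning tree is lighter.

\appendix
\textbf{The Ordering of Variances}: Our proof does not need the ordering theorem \cite[Theorem 2]{source}, but Eq.~(\ref{eq:cheb}) yields it as well. We show that
\[
\phi_{ac}\ge\phi_{ab}+\phi_{bc}
\]
for every interior node $b$ of the path from $a$ to $c$. When the operational weights are positive, Eq.~(\ref{eq:path}) gives $\phi_{bc}>0$, and hence $\phi_{ab}<\phi_{ac}$, which is the statement in \cite{source}.

At least one of the two neighbors of $b$ on the path is a child $u$ of $b$. By symmetry, suppose that it lies on the side of $a$. Then $a\in D_u$ and $c\notin D_u$. The proof of Lemma~\ref{lem:peel}, applied to $u$, gives $\pi_b-\pi_c=h(f_{(ub)},Z)$, with $h$ nondecreasing in its first argument and $Z$ the non-reference injections outside $D_u$.

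For $e\in\T[a,b]$, write $f_{(ub)}=f_e+R$. The pair $(R,Z)$ involves none of the injections that make up $f_e$, so it is independent of $f_e$. Eq.~(\ref{eq:cheb}), with $f_e$ in place of $X$ and $(R,Z)$ in place of $Z$, gives $\Cov(g_e(f_e),\pi_b-\pi_c)\ge0$. Summing over $e$ gives $\Cov(\pi_a-\pi_b,\pi_b-\pi_c)\ge0$, as required.

This also covers paths whose node nearest the reference is none of $a$, $b$ and $c$, a configuration that is not among the three listed in \cite{source}.

\end{document}
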